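\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\op}[1]{\textnormal{\texttt{#1}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Error Analysis for Accurate Intersections on a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the accuracy of \op{AccuX}, the algorithm of Chen, Ullrich, and Panetta for intersecting a great circle with a circle of constant latitude $z=z_0$. The original analysis uses computer algebra and a case distinction on signs. Ours uses one invariant on pairs of floating-point numbers and can be checked by hand. We assume binary round-to-nearest arithmetic with unit roundoff $u$ and no underflow or overflow, arc endpoints of norm at most $2$, and circles that meet. A nonpositive computed radicand is treated as zero. Let $\rho$ be the length of the horizontal part of the endpoints' cross product, and let $s$ be the square root in the intersection formula. If $\rho$ is at least a fixed multiple of $u$, the error is at most
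\[
3\sqrt{1-z_0^2}\,u+O\!\left(\frac{u^2}{\rho\max\{s,u\}}\right),
\]
with an absolute implied constant. For fixed $\rho$, this gives both original conclusions: the leading coefficient is $3\sqrt{1-z_0^2}$ away from tangency, and the error stays $O(u)$ up to tangency. An example shows that the factor $1/\rho$ in the remainder cannot be dropped.
\end{abstract}

\noindent\textbf{Keywords.} rounding error analysis, spherical geometry, error-free transformations

\smallskip
\noindent\textbf{MSC Codes.} 65G50, 65D18, 65Y04

\section{Introduction}

Transferring climate data between two meshes of the globe requires finding where their edges cross \cite{UT,GMD}. When one edge is a great circle arc and the other follows a line of latitude, the crossing has a closed form that contains a square root. Near tangency the radicand suffers cancellation, and direct evaluation can lose half of the available digits.

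Chen, Ullrich, and Panetta \cite{CUP} addressed this with \op{AccuX}, an algorithm that stores intermediate quantities as pairs of floating-point numbers. Their main theoretical result bounds its error by $3\sqrt{1-z_0^2}\,u$ plus higher-order terms under a nondegeneracy condition, and by an input-dependent multiple of $u$ without that condition. Their derivation carries an upper and a lower bound through each step and separates six sign cases for one coordinate. A Mathematica notebook combines and simplifies the resulting expressions.

We prove the same result from one observation: rounding a number of size $O(u)$ changes it by $O(u^2)$. Almost every rounding in \op{AccuX} is either of this kind or has its error recovered. The exceptions are the roundings of the numerator, the denominator, and the quotient of each coordinate, and these give the constant $3$. Because we track absolute errors until the final division, cancellation and signs need no special treatment. The effect of the square root is controlled by a single inequality that remains valid at tangency.

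\subsection{Previous Work}

Arithmetic on pairs goes back to Dekker \cite{Dekker}, as does the principle that the small component of a pair can be handled in working precision. The routines in \op{AccuX} build on the dot product of Ogita, Rump, and Oishi \cite{ORO}, the sum of squares of Graillat et al.\ \cite{Graillat}, and the square roots studied by Lef\`evre et al.\ \cite{Lefevre} and Rump \cite{Rump}. The analysis in \cite{CUP} composes sharp bounds for these routines. The supplement to a later survey \cite{GMD} follows the same procedure for the intersection of two great circles.

The work closest to ours in method is that of Lange and Rump \cite{LR}, who propagate error bounds through general expressions in a pair arithmetic without renormalization. Our invariant is a coarse version of that idea, adapted to the routines of \op{AccuX}. The explanation of the constant $3$ by three final roundings is already given informally in \cite[Section~6.2]{CUP}, where computer algebra is used to confirm it. Our contribution is to turn that explanation into a complete proof with an explicit form for the remainder. We use none of the error bounds in these works.

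\subsection{Problem Definition}

The inputs are endpoints $\x_1,\x_2$ and a height $z_0$, all given in floating point. Write
\[
\n=\x_1\times\x_2=(n_x,n_y,n_z),\qquad
\rho=\sqrt{n_x^2+n_y^2},\qquad
s=\sqrt{\rho^2-z_0^2\norm{\n}^2}.
\]
We seek a point $\PP$ of the unit sphere with $\n\cdot\PP=0$ and third coordinate $z_0$. Since $\norm{\PP}=1$, the absolute and relative errors of a computed point $\tilde\PP$ coincide.

Let $\Delta$ be the absolute error in the computed value of $s^2$. The nondegeneracy condition of \cite{CUP}, called regime (ii) there, is
\begin{equation}\label{eq:regime}
s^2>|\Delta|^{1/c}\qquad\text{for some fixed } c>1.
\end{equation}
Regime (i) is the nearly tangent case $s^2\approx|\Delta|$. Under the assumptions of Section~\ref{sec:notation}, and for $\rho$ at least a fixed multiple of $u$, we show that
\[
\norm{\tilde\PP-\PP}\le 3\sqrt{1-z_0^2}\,u+
\begin{cases}
O\big(u^{2-1/c}/\rho+u^2/\rho^2\big)&\text{under \eqref{eq:regime}},\\[2pt]
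O(u/\rho)&\text{in all cases}.
\end{cases}
\]
For fixed $\rho$, these are the two conclusions of \cite[Section~6.2]{CUP}. The complete statement is Theorem~\ref{thm:main}.

\subsection{Outline of the Paper}

Section~\ref{sec:formula} recalls the intersection formula, and Section~\ref{sec:notation} fixes the arithmetic and defines the invariant. Section~\ref{sec:operators} shows that each subroutine preserves it. Section~\ref{sec:accux} lists \op{AccuX}, derives the bound, and discusses the remainder. Sections~\ref{sec:conclusions} and~\ref{sec:future} give conclusions and open questions.

\section{Intersection Point Formulas}\label{sec:formula}

Suppose that $\rho>0$ and $\rho^2\ge z_0^2\norm{\n}^2$. The formula of \cite{CUP} is
\begin{equation}\label{eq:formula}
\PP=\left(-\frac{N_x}{\rho^2},\,-\frac{N_y}{\rho^2},\,z_0\right),\qquad
N_x=z_0n_xn_z+sn_y,\qquad N_y=z_0n_yn_z-sn_x.
\end{equation}
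To verify it, note that $n_xN_x+n_yN_y=z_0n_z\rho^2$, which gives $\n\cdot\PP=0$. Also $N_x^2+N_y^2=\rho^2(z_0^2n_z^2+s^2)=\rho^4(1-z_0^2)$, so
\begin{equation}\label{eq:radius}
P_x^2+P_y^2=1-z_0^2.
\end{equation}
Replacing $s$ by $-s$ gives the other intersection point.

\section{Notation and Assumptions}\label{sec:notation}

As in \cite{CUP}, $\F$ is the set of binary floating-point numbers of precision $p$ with unbounded exponent, $u=2^{-p}$, and $\fl$ rounds to nearest with any rule for ties. We take $p\ge3$ and write $\oplus,\ominus,\otimes,\oslash$ for the rounded operations. For every real $\xi$ \cite[Section~2.1]{Higham},
\begin{equation}\label{eq:model}
\fl(\xi)=\xi(1+\delta)=\frac{\xi}{1+\delta'}\qquad\text{with } |\delta|,|\delta'|\le u.
\end{equation}
In particular,
\begin{equation}\label{eq:small}
\xi=O(u)\quad\Longrightarrow\quad \fl(\xi)=\xi+O(u^2)=O(u).
\end{equation}
For $a,b\in\F$, the classical error-free transformations \cite{Knuth,Dekker,ORO} return the following pairs of floating-point numbers exactly:
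\[
\op{TwoSum}(a,b)=[\,a\oplus b,\ a+b-(a\oplus b)\,],\qquad
\op{TwoProd}(a,b)=[\,a\otimes b,\ ab-(a\otimes b)\,].
\]
These facts are all that we take from the literature.

The inputs are $\x_i=(x_i,y_i,z_i)\in\F^3$ with $\norm{\x_i}\le2$, which includes rounded unit vectors, and $z_0\in\F$. We assume $\rho>0$ and $\rho^2\ge z_0^2\norm{\n}^2$, so that \eqref{eq:formula} is defined. It follows that $|z_0|\le1$ and $0\le s\le\rho\le4$. We make no assumptions on signs.

We say that a pair $[A,a]\in\F^2$ \emph{represents} a real number $X$, and write $[A,a]\simeq X$, if
\begin{equation}\label{eq:invariant}
A=O(1),\qquad a=O(u),\qquad A+a=X+O(u^2).
\end{equation}
This is our invariant. It does not require $a$ to be small relative to $A$.

In Section~\ref{sec:operators}, vectors have at most six entries, and the implied constants in a conclusion depend only on those in its hypotheses. Since \op{AccuX} performs a fixed number of operations, all implied constants in Section~\ref{sec:accux} are absolute: they depend on neither the input nor the precision.

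\section{Accurate Operators}\label{sec:operators}

We now specify the subroutines of \op{AccuX} and check \eqref{eq:invariant} for each one.

\subsection{Accurate Sums and Products of Pairs}

Three short sequences of operations recur in the listings of \cite{CUP}. Each maps its arguments to a pair $[H,\ell]$:
\begin{align*}
\op{Add}([A,a],[B,b]):&\quad [H,h]=\op{TwoSum}(A,B), &&\ell=h\oplus a\oplus b;\\
\op{Mul}([A,a],[B,b]):&\quad [H,h]=\op{TwoProd}(A,B), &&\ell=h\oplus(A\otimes b)\oplus(B\otimes a);\\
\op{FastTwoSum}(A,a):&\quad H=A\oplus a, &&\ell=a\ominus(H\ominus A).
\end{align*}
The three-term sums may be evaluated in any order, which covers the different orders used in \cite{CUP}.

\begin{lemma}\label{lem:pairs}
If $[A,a]\simeq X$ and $[B,b]\simeq Y$, then the three results represent $X+Y$, $XY$, and $X$, respectively.
\end{lemma}

\begin{proof}
In each case $H=O(1)$. The three operations correspond to the exact identities
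\begin{align*}
(A+a)+(B+b)&=H+\{h+a+b\},\\
(A+a)(B+b)&=H+\{h+Ab+Ba\}+ab,\\
A+a&=H+\{a-(H-A)\},
\end{align*}
and $\ell$ is the floating-point evaluation of the expression in braces. By \eqref{eq:model}, both $h$ and, in the last line, $H-A$ are $O(u)$. Thus every quantity rounded in forming $\ell$ is $O(u)$. By \eqref{eq:small}, $\ell$ is $O(u)$ and differs from the expression in braces by $O(u^2)$. Finally, $ab=O(u^2)$.
\end{proof}

\subsection{Accurate Dot and Cross Products}

The routine $\op{CompDotC}(\mathbf v,\mathbf w)$ combines the pairs $\op{TwoProd}(v_i,w_i)$ from left to right with \op{Add}. The routine \op{CompDot} returns the rounded sum of the resulting two components. If the entries are $O(1)$, then $\op{TwoProd}(v_i,w_i)\simeq v_iw_i$, and Lemma~\ref{lem:pairs} gives
\begin{equation}\label{eq:dot}
\op{CompDotC}(\mathbf v,\mathbf w)\simeq\mathbf v\cdot\mathbf w,\qquad
\op{CompDot}(\mathbf v,\mathbf w)=\fl\big(\mathbf v\cdot\mathbf w+O(u^2)\big).
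\end{equation}
For the same reason, when $a,b,c,d=O(1)$,
\begin{equation}\label{eq:dop}
\op{AccuDOP}(a,b,c,d):=\op{Add}\big(\op{TwoProd}(a,d),\,-\op{TwoProd}(b,c)\big)\simeq ad-bc.
\end{equation}

\subsection{Accurate Summation of Squares}

Given pairs $[A_j,a_j]$, the routine \op{SumOfSquaresC} starts from $[S^*,s^*]=[0,0]$ and performs, for each $j$, the update
\[
[S^*,s^*]\gets\op{FastTwoSum}\big(\op{Add}([S^*,s^*],\op{TwoProd}(A_j,A_j))\big).
\]
It then sets $R^*=\op{CompDot}((A_j),(a_j))$ and $R=\fl(2R^*+s^*)$, and returns $\op{FastTwoSum}(S^*,R)$.

\begin{lemma}\label{lem:squares}
If $[A_j,a_j]\simeq X_j$, then the result represents $\sum X_j^2$, and its first component is $\fl\big(\sum X_j^2+O(u^2)\big)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pairs} gives $[S^*,s^*]\simeq\sum A_j^2$. Since $\sum A_ja_j=O(u)$, equations \eqref{eq:dot} and \eqref{eq:small} give $R=s^*+2\sum A_ja_j+O(u^2)=O(u)$. Hence $[S^*,R]$ represents $\sum(A_j^2+2A_ja_j)=\sum X_j^2+O(u^2)$. The last call preserves this by Lemma~\ref{lem:pairs}, and its first component is $\fl(S^*+R)$.
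\end{proof}

\subsection{Accurate Square Root}

For \op{AccSqrt}, \cite{CUP} refers to \cite{Rump} without a listing. The routine adds one Newton correction to the rounded root: for $T>0$ it returns $[h,\ell]$, where
\[
h=\fl(\sqrt T),\qquad [H,r]=\op{TwoProd}(h,h),\qquad
\ell=\big(((T\ominus H)\ominus r)\oplus t\big)\oslash(2h).
\]
These operations are undefined for $T\le0$, and in that case we set $\op{AccSqrt}(T,t)=[0,0]$.

\begin{lemma}\label{lem:sqrt}
Let $[T,t]=\op{FastTwoSum}(E,e)$, where $E,e\in\F$ are $O(1)$. Then
\[
\op{AccSqrt}(T,t)\simeq\sigma:=\sqrt{\max\{T+t,0\}}.
\]
\end{lemma}

\begin{proof}
We first show that $|t|\le2u|T|$. By \eqref{eq:model}, the floating-point number $e$ lies within $u|T|$ of $T-E$. The nearest floating-point number $T\ominus E$ therefore does too, so $|e-(T\ominus E)|\le2u|T|$. This bound survives rounding because $2u|T|\in\F$.

If $T\le0$, it follows that $T+t\le0$ and $\sigma=0$. If $T>0$, it follows that $T=\sigma^2(1+O(u))$ and $h=\sigma(1+O(u))$. The terms $T-H$, $-r$, and $t$ are then $O(u\sigma^2)$, and their exact sum is $\sigma^2-h^2$. By \eqref{eq:model},
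\[
\ell=\frac{\sigma^2-h^2}{2h}+O(u^2\sigma)
=(\sigma-h)+\frac{(\sigma-h)^2}{2h}+O(u^2\sigma)
=\sigma-h+O(u^2\sigma).
\]
Since $\sigma=O(1)$, this proves $[h,\ell]\simeq\sigma$.
\end{proof}

The proof is unchanged if $T-h^2$ is formed by a fused multiply-add, and Lemma~\ref{lem:pairs} covers a final renormalization by \op{FastTwoSum}. Note also that we never assume the usual precondition of \op{FastTwoSum}, that its first argument is the larger in magnitude. That condition can fail near tangency. Sharp bounds for reversed arguments are studied in \cite{JZ}.

\section{Accurate Intersection Point Calculation}\label{sec:accux}

Algorithm~\ref{alg:accux} is \cite[Algorithm~8]{CUP}, with its lines 9--10 abbreviated by \op{Add} and its lines 13--16 and 18--21 by \op{Mul}.\footnote{We correct two evident misprints in the arXiv listings. In \op{AccuDOP}, the two product residuals must be subtracted rather than added, and the arguments of the three calls must be ordered so as to produce $\x_1\times\x_2$.} The right-hand column shows the number that each pair represents, with $\sigma=\sqrt{\max\{T+t,0\}}$.

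\begin{algorithm}[ht]
\caption{\op{AccuX} \cite{CUP}, with inputs $\x_1,\x_2,z_0$}
\label{alg:accux}
\begin{algorithmic}[1]
\STATE $[\bar n_x,e_x]\gets\op{AccuDOP}(y_1,z_1,y_2,z_2)$ \hfill $\simeq n_x$
\STATE $[\bar n_y,e_y]\gets\op{AccuDOP}(z_1,x_1,z_2,x_2)$ \hfill $\simeq n_y$
\STATE $[\bar n_z,e_z]\gets\op{AccuDOP}(x_1,y_1,x_2,y_2)$ \hfill $\simeq n_z$
\STATE $[S_2,s_2]\gets\op{SumOfSquaresC}([\bar n_x,e_x],[\bar n_y,e_y])$ \hfill $\simeq\rho^2$
\STATE $[S_3,s_3]\gets\op{SumOfSquaresC}([\bar n_x,e_x],[\bar n_y,e_y],[\bar n_z,e_z])$ \hfill $\simeq\norm{\n}^2$
\STATE $[C,e_C]\gets\op{TwoProd}(z_0,z_0)$ \hfill $\simeq z_0^2$
\STATE $[D,e_D]\gets\op{CompDotC}((S_3,S_3,s_3,s_3),(C,e_C,C,e_C))$ \hfill $\simeq z_0^2\norm{\n}^2$
\STATE $[T,t]\gets\op{FastTwoSum}(\op{Add}([S_2,s_2],[-D,-e_D]))$ \hfill $\simeq s^2$
\STATE $[\bar s,e_s]\gets\op{AccSqrt}(T,t)$ \hfill $\simeq\sigma$
\STATE $[F_x,f_x]\gets\op{Mul}([\bar n_x,e_x],[\bar n_z,e_z])$ \hfill $\simeq n_xn_z$
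\STATE $[F_y,f_y]\gets\op{Mul}([\bar n_y,e_y],[\bar n_z,e_z])$ \hfill $\simeq n_yn_z$
\STATE $V_x\gets\op{CompDot}((F_x,f_x,\bar n_y,e_y,\bar n_y,e_y),(z_0,z_0,\bar s,\bar s,e_s,e_s))$
\STATE $V_y\gets\op{CompDot}((F_y,f_y,-\bar n_x,-e_x,-\bar n_x,-e_x),(z_0,z_0,\bar s,\bar s,e_s,e_s))$
\STATE \textbf{Return:} $\tilde\PP=(-(V_x\oslash S_2),\,-(V_y\oslash S_2),\,z_0)$
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis of \op{AccuX}}\label{sec:analysis}

We first justify the right-hand column. Lines 1--3 follow from \eqref{eq:dop}, lines 4--5 from Lemma~\ref{lem:squares}, and line 6 is exact. Line 7 follows from \eqref{eq:dot}, since its dot product is $(S_3+s_3)(C+e_C)$. Lines 8, 10, and 11 follow from Lemma~\ref{lem:pairs}, and line 9 from Lemma~\ref{lem:sqrt}.

Next we compare $\sigma$ with $s$. Line 8 says that
\begin{equation}\label{eq:delta}
\Delta:=T+t-s^2=O(u^2).
\end{equation}
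Because $s^2\ge0$, we have $|\sigma-s|(\sigma+s)=|\sigma^2-s^2|\le|\Delta|$. The factor $\sigma+s$ is at least $s$ and at least $|\sigma-s|$, so
\begin{equation}\label{eq:eta}
|\sigma-s|\le\eta:=\min\big\{|\Delta|/s,\ \sqrt{|\Delta|}\big\},
\end{equation}
where the first entry is omitted if $s=0$.

The exact dot products in lines 12 and 13 are $z_0n_xn_z+\sigma n_y+O(u^2)$ and $z_0n_yn_z-\sigma n_x+O(u^2)$. By \eqref{eq:dot}, \eqref{eq:eta}, and Lemma~\ref{lem:squares}, there are real numbers $\tilde N_j$, for $j\in\{x,y\}$, and $W$ such that
\[
V_j=\fl(\tilde N_j),\qquad |\tilde N_j-N_j|\le\rho\eta+O(u^2),\qquad
S_2=\fl(W),\qquad W=\rho^2+O(u^2).
\]
Choose an absolute constant $K\ge1$ so that $\rho\ge Ku$ implies $W\ge\rho^2/2$, and assume $\rho\ge Ku$. Then $S_2>0$. Put $Q_j=-\tilde N_j/W$. Since $N_j=-\rho^2P_j$ and $|P_j|\le1$,
\begin{equation}\label{eq:quotient}
Q_j-P_j=-\frac{(\tilde N_j-N_j)+P_j(W-\rho^2)}{W}
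=O\!\left(\frac{\eta}{\rho}+\frac{u^2}{\rho^2}\right).
\end{equation}

Three roundings separate $\tilde P_j$ from $Q_j$. Using the second form of \eqref{eq:model} for the denominator, we have $\tilde P_j=Q_j(1+\delta_1)(1+\delta_2)(1+\delta_3)$ with $|\delta_i|\le u$. Therefore
\begin{equation}\label{eq:master}
\begin{aligned}
|\tilde P_j-P_j|&\le\big((1+u)^3-1\big)|P_j|+(1+u)^3|Q_j-P_j|\\
&\le 3|P_j|\,u+O\!\left(\frac{\eta}{\rho}+\frac{u^2}{\rho^2}\right),
\end{aligned}
\end{equation}
where $\rho\le4$ lets us absorb the terms of order $u^2$.

\subsection{Error Analysis Results and Discussion}

Both regimes can be read off from \eqref{eq:master}.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Under the assumptions of Section~\ref{sec:notation}, if $\rho\ge Ku$, then the output of Algorithm~\ref{alg:accux} satisfies
\[
|\tilde P_j-P_j|\le3|P_j|\,u+\mathcal E\quad(j\in\{x,y\}),\qquad
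\norm{\tilde\PP-\PP}\le3\sqrt{1-z_0^2}\,u+\mathcal E,
\]
where the remainder $\mathcal E$ obeys these bounds, with absolute implied constants.
\begin{enumerate}
\item[(a)] In all cases, $\mathcal E=O\big(u^2/(\rho\max\{s,u\})\big)$. In particular, $\mathcal E=O(u/\rho)$.
\item[(b)] If $c>1$ and either $s^2>|\Delta|^{1/c}$ or $s\ge u^{1/c}$, then $\mathcal E=O\big(u^{2-1/c}/\rho+u^2/\rho^2\big)$.
\end{enumerate}
The same holds for the second intersection point, computed by negating $[\bar s,e_s]$.
\end{theorem}

\begin{proof}
By \eqref{eq:master}, the triangle inequality, and \eqref{eq:radius}, both inequalities hold with $\mathcal E=O(\eta/\rho+u^2/\rho^2)$. Equations \eqref{eq:delta} and \eqref{eq:eta} give $\eta=O(u^2/\max\{s,u\})$. Together with $\max\{s,u\}\le\rho$, this proves (a), and also (b) when $s\ge u^{1/c}$. If $s^2>|\Delta|^{1/c}$, then $\eta\le|\Delta|^{1-1/(2c)}=O(u^{2-1/c})$, which completes (b). For the second point, replace $\sigma$ and $s$ by their negatives in the numerators.
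\end{proof}

For fixed $\rho>0$, the hypothesis $\rho\ge Ku$ holds once $u$ is small. Part (b) then gives $3\sqrt{1-z_0^2}\,u+o(u)$, the regime (ii) bound of \cite{CUP}.\footnote{The condition \eqref{eq:regime} is paraphrased in \cite[Section~6.2]{CUP} as $s>u^{1+\tilde c}$ with $\tilde c>0$. For $|\Delta|$ of order $u^2$, it corresponds to $s\gtrsim u^{1/c}$, so we read that exponent as $1-\tilde c$.} If $s>0$ is fixed too, part (a) improves the remainder to $O(u^2)$. In regime (i), part (a) gives an $O(u)$ error whose coefficient is $O(1/\rho)$. Our convention for $T\le0$ takes effect only when $s^2\le|\Delta|$, and the bound covers that case as well.

The higher-order terms are left unspecified in \cite{CUP}. The following example, which is not needed for Theorem~\ref{thm:main}, shows that they are not $o(u)$ uniformly over regime (ii). In particular, the factor $1/\rho$ in part (a) cannot be dropped.

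\begin{proposition}\label{prop:example}
For all large $p$, there are inputs with $\norm{\x_i}=1+O(u)$, and with $s$ and $\rho$ both of order $u^{3/4}$, for which $\norm{\tilde\PP-\PP}$ is at least a positive constant times $\sqrt u$. These inputs satisfy \eqref{eq:regime} with $c=5/4$.
\end{proposition}

\begin{proof}
Let $\theta$ be the power of two in $(u^{3/4}/2,\,u^{3/4}]$. Take $z_0=(1+\theta)/2$ and
\[
\x_1=(a,0,\tfrac12),\qquad \x_2=(b,0,d),\qquad
a=\fl(\sqrt3/2),\qquad b=\fl\big(\sqrt{1-d^2}\big),
\]
where $d$ is $\tfrac12+\theta$ or $\tfrac12+\theta+u$. The floating-point numbers near $ad$ are the multiples of $u/2$. The two candidate products differ by $au\in(3u/4,7u/8)$, so we can choose $d$ such that $r=ad-\fl(ad)$ satisfies $u/16<|r|\le u/4$.

Here $\n=(0,\,b/2-ad,\,0)$, so $\rho=(2/\sqrt3+o(1))\theta$ and $s=\rho\sqrt{1-z_0^2}$. Condition \eqref{eq:regime} with $c=5/4$ follows from \eqref{eq:delta}. The subtraction $b/2-\fl(ad)$ is exact, so line 2 returns $[\bar n_y,-r]$ with $\bar n_y-r=n_y$. Lines 1 and 3 return zero. Lines 4 and 5 omit the square of the small component and evaluate
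\[
w=\bar n_y^2-2\bar n_yr=\rho^2-r^2
\]
in place of $\rho^2$. As $|r|=o(\rho)$ and $z_0^2\to1/4$, no severe cancellation occurs from line 4 onward. Up to factors $1+O(u)$, we obtain in turn $S_2=S_3=w$, $D=z_0^2w$, $T=(1-z_0^2)w$, and $V_x=n_y\sqrt{(1-z_0^2)w}$. Since $P_x=-n_y\sqrt{1-z_0^2}/\rho$,
\[
\frac{\tilde P_x}{P_x}=\frac{\rho}{\sqrt{\rho^2-r^2}}\,(1+O(u))\ge1+\frac{r^2}{2\rho^2}-O(u).
\]
The claim follows because $r^2/\rho^2$ is of order $\sqrt u$ and $|P_x|\to\sqrt3/2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The accuracy of \op{AccuX} follows from the invariant \eqref{eq:invariant}, the square-root inequality \eqref{eq:eta}, and a count of three roundings. In the setting of Section~\ref{sec:notation} and for $\rho\ge Ku$, this argument recovers the leading term $3\sqrt{1-z_0^2}\,u$ of Chen, Ullrich, and Panetta together with their $O(u)$ bound near tangency. It also shows that the remainder is negligible compared with $u$ whenever $\rho s\gg u$.

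\section{Future Work}\label{sec:future}

We have not computed numerical values for $K$ or for the constants in the remainder, and we have not compared them with the regime (i) coefficient in the notebook accompanying \cite{CUP}. Such values would be needed for a certified enclosure in double precision. The loss in Proposition~\ref{prop:example} arises because the pairs for $\n$ are not renormalized before they are squared. It would be useful to know whether one extra \op{TwoSum} per component removes the factor $1/\rho$ for all inputs, and what it costs in a vectorized implementation.

\end{document}
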